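\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Argmin}{Arg\,min}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\emph{#1:}}\ }

\title{A Telescoping Certificate for Convex Relaxations\\ of Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the alignment of two Gaussian Orthogonal Ensemble (GOE) matrices $A$ and $B$ that
agree up to a hidden permutation $\Pi^\star$ and noise of level $\sigma$. Massouli\'e, Varma,
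Vassaux and Waldspurger proved that a minimizer $X^\star$ of $\|AX-XB\|_F$, over either the
Birkhoff polytope or the constrained hypercube, satisfies
$\|X^\star-\Pi^\star\|_F^2=O(\sigma n^{3/2}\ln^4 n)=o(n)$ when $\sigma=o(n^{-1/2}/\ln^4n)$.
We give a short elementary proof, which also lowers $\ln^4 n$ to $\sqrt{\ln n}$. It uses neither
the eigenvalues nor the eigenvectors of $A$. A telescoping sum over the first $O(\ln n)$ Lanczos
vectors reduces the theorem to a Chernoff bound for an average of i.i.d.\ real random variables.
\end{abstract}

\section{Introduction}

In graph alignment, one observes a weighted graph together with a noisy, relabeled copy of it, and
tries to undo the relabeling. We work in the Gaussian Wigner model. Let $A$ and $Z$ be independent
$n\times n$ GOE matrices: each is symmetric, with independent entries on and above the diagonal, of
law $\cN(0,2/n)$ on the diagonal and $\cN(0,1/n)$ above it. Let $\pi^\star$ be a hidden permutation
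of $[n]$, and let $\Pi^\star$ be the permutation matrix with ones at the positions
$(i,\pi^\star(i))$. The data are $A$ and
$$
B=(\Pi^\star)^\top(A+\sigma Z)\,\Pi^\star .
$$

Maximum likelihood estimation amounts to minimizing $\|A\Pi-\Pi B\|_F$ over permutation matrices,
a quadratic assignment problem. A tractable substitute is to choose a convex set $\cC_n$ containing
the permutation matrices and compute
\begin{equation}\label{eq:relax}
X^\star\in\Argmin_{X\in\cC_n}\|AX-XB\|_F .
\end{equation}
Two sets concern us: the Birkhoff polytope $\cB_n$ of doubly stochastic matrices, and the
constrained hypercube
$$
\cH_n:=\Big\{X\in[0,1]^{n\times n}:\ \sum_{i,j}X_{ij}=n\Big\}\supset\cB_n .
$$
The question is how much noise can be added before $X^\star$ moves away from $\Pi^\star$.

\subsection{Related Work and Main Contribution}

Table~\ref{tab:compare} lists guarantees for \eqref{eq:relax}. \citet{AT} treated $\sigma=0$, even
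over the larger simplex $\Delta_n$ of nonnegative matrices whose entries sum to $n$. For $\cB_n$
and any fixed $\delta>0$, \citet{VWM} showed that $\|X^\star-\Pi^\star\|_F^2$ is $o(n)$ if
$\sigma\le n^{-1-\delta}$, and is $\Omega(n)$ if $n^{-1/2+\delta}\le\sigma\le1$. The gap between the
exponents was closed by \citet[Theorem~1]{MVVW}, who proved for both $\cB_n$ and $\cH_n$ that, with
high probability,
\begin{equation}\label{eq:known}
\sigma=o\Big(\frac{n^{-1/2}}{\ln^4 n}\Big)
\quad\Longrightarrow\quad
\|X^\star-\Pi^\star\|_F^2=O\big(\sigma n^{3/2}\ln^4 n\big)=o(n).
\end{equation}
They give a primal and a dual argument. Both depend on eigenvalue rigidity and on entrywise
estimates for a quartic expression in the eigenvectors of $A$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Paper} & \textbf{Feasible set} & \textbf{Noise $(\sigma)$}\\
\hline
\citet{AT} & $\cB_n$, $\Delta_n$ & $0$\\
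\citet{VWM} & $\cB_n$ & $O(n^{-1-\delta})$\\
\citet{MVVW} & $\cB_n$, $\cH_n$ & $o(n^{-1/2}/\ln^4 n)$\\
\hline
This paper & $\cB_n$, $\cH_n$ & $o(n^{-1/2}/\sqrt{\ln n})$\\
\hline
\end{tabular}
\caption{Noise levels at which $\|X^\star-\Pi^\star\|_F^2=o(n)$ has been proved.}
\label{tab:compare}
\end{table}

Our contribution is a simpler proof of \eqref{eq:known}, in a slightly stronger form. We keep the
reduction to a dual certificate from \citet{VWM} and \citet{MVVW}, and in particular the latter's
idea of turning the all-ones matrix into a matrix that is entrywise close to the identity. A related
matrix appears in the regularized method of \citet{FMWX}. What we change is the certificate, whose
analysis was the bulk of the earlier proof.

The tools behind the new certificate are classical. The tridiagonal form of the GOE goes back to
\citet{Trotter}; see also \citet{DE}. Approximating the iterates of a Gaussian matrix by Gaussian
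vectors through successive conditioning is the technique of \citet{Bolthausen} and \citet{BM},
surveyed by \citet{FVRS}. \citet{DL} use nearly Gaussian iterates to build a different alignment
algorithm. We prove the version that we need in Section~\ref{sec:lanczos}.

\section{Main Result}

For a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries and
$\|\cdot\|_\infty$ is their maximum, while $\|\cdot\|_2$ is the Euclidean or operator norm. An event
holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds w.h.p. For every $\sigma\ge0$ and
for both $\cC_n=\cB_n$ and $\cC_n=\cH_n$, every solution $X^\star$ of \eqref{eq:relax} satisfies
$$
\|X^\star-\Pi^\star\|_F^2\le\|X^\star-\Pi^\star\|_1\le C\sigma n^{3/2}\sqrt{\ln n}.
$$
In particular, $\|X^\star-\Pi^\star\|_F^2=o(n)$ whenever $\sigma=o(n^{-1/2}/\sqrt{\ln n})$, and
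\eqref{eq:known} holds.
\end{theorem}

The same bound controls the number of errors after rounding. Let $\hat\pi(i)$ be the position of a
largest entry in row $i$ of $X^\star$. If $\hat\pi(i)\ne\pi^\star(i)$, that row contributes at least
$(1-X^\star_{i,\pi^\star(i)})+X^\star_{i,\hat\pi(i)}\ge1$ to $\|X^\star-\Pi^\star\|_1$. So $\hat\pi$
misplaces at most $C\sigma n^{3/2}\sqrt{\ln n}$ vertices.

We take only two facts from random matrix theory, both in \citet{AGZ}. The law of a GOE matrix is
unchanged under conjugation by a fixed orthogonal matrix, and $\|Z\|_2\to2$ in probability.

\section{Proof of Theorem~\ref{thm:main}}

Write $e$ for the all-ones vector, $J:=ee^\top$, $[A,M]:=AM-MA$ and
$\langle M,N\rangle:=\Tr(M^\top N)$. Throughout, $n$ is sufficiently large. The substitution
$X\mapsto X(\Pi^\star)^\top$ preserves $\cB_n$, $\cH_n$ and all the norms involved, so we may assume
that $\Pi^\star=I$ and $B=A+\sigma Z$.

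\subsection{Telescoping Approach}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are four steps. The first two reduce the theorem to the existence of a certificate $M$, and
the last two construct it.

\step{Removing the noise}
W.h.p., $\|Z\|_2\le3$, and hence $\|Z\|_F\le3\sqrt n$. Since $I$ is feasible,
$\|AX^\star-X^\star B\|_F\le\sigma\|Z\|_F$. Since $X^\star\in\cH_n$, we also have
$\|X^\star\|_F\le\sqrt n$. Therefore
\begin{equation}\label{eq:noise}
\|[A,X^\star]\|_F\le\|AX^\star-X^\star B\|_F+\sigma\|X^\star\|_F\|Z\|_2\le6\sigma\sqrt n .
\end{equation}

\step{Reduction to a certificate}
It suffices to find, w.h.p., a matrix $M$ such that
\begin{equation}\label{eq:cert}
\big\|J+[A,M]-I\big\|_\infty\le\frac14
\qquad\text{and}\qquad
\|M\|_F=O\big(n\sqrt{\ln n}\big).
\end{equation}
Indeed, put $H:=I-X^\star$. Its diagonal entries lie in $[0,1]$, its other entries lie in $[-1,0]$,
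and their total is $\langle J,H\rangle=0$. Thus $\|H\|_F^2\le\|H\|_1=2\Tr H$, and
$$
\frac14\|H\|_1=\Tr H-\frac14\|H\|_1
\le\big\langle J+[A,M],H\big\rangle
=\big\langle M,[A,H]\big\rangle
\le6\sigma\sqrt n\,\|M\|_F .
$$
The first inequality comes from \eqref{eq:cert}. The equality after it uses $\langle J,H\rangle=0$
and the symmetry of $A$. The last inequality is Cauchy--Schwarz with \eqref{eq:noise}. This gives
$\|H\|_1=O(\sigma n^{3/2}\sqrt{\ln n})$, on an event that depends on neither $\sigma$ nor $X^\star$.

\step{Telescoping}
We use the fact that, starting from $e$, the matrix $A$ acts approximately like the adjacency matrix
of a path whose subsequent vertices are independent Gaussian vectors.

\begin{lemma}\label{lem:lanczos}
Let $m=O(\ln n)$ be a positive integer, and set $g_{-1}:=0$ and $g_0:=e$. On an extension of the
probability space, there are pairwise orthogonal vectors $v_0,\dots,v_m$ of Euclidean norm
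$\sqrt n$, and i.i.d.\ $\cN(0,I)$ vectors $g_1,\dots,g_m$, such that w.h.p., for all $0\le\ell<m$,
$$
\|g_\ell\|_\infty\le\ln n,\qquad
\|v_\ell-g_\ell\|_\infty\le n^{-1/4},\qquad
\|Av_\ell-g_{\ell-1}-g_{\ell+1}\|_\infty\le n^{-1/4}.
$$
\end{lemma}

The lemma is proved in Section~\ref{sec:lanczos}. Apply it with $m=3k+1$, where
$k:=\lceil900\ln n\rceil$, and define
$$
W_\ell:=g_\ell g_\ell^\top-g_{\ell-1}g_{\ell+1}^\top .
$$
Then $W_0=J$, whereas $\dE W_\ell=I$ for $\ell\ge1$. Moreover, consecutive matrices differ by nearly
a commutator. On the event of the lemma, for $0\le\ell\le3k-2$,
\begin{align}
[A,v_\ell v_{\ell+1}^\top]
&=(Av_\ell)v_{\ell+1}^\top-v_\ell(Av_{\ell+1})^\top\notag\\
&=(g_{\ell-1}+g_{\ell+1})g_{\ell+1}^\top-g_\ell(g_\ell+g_{\ell+2})^\top+E_\ell\notag\\
&=W_{\ell+1}-W_\ell+E_\ell,\label{eq:key}
\end{align}
where $\|E_\ell\|_\infty=O(n^{-1/4}\ln n)$ uniformly in $\ell$, because
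$\|xy^\top\|_\infty=\|x\|_\infty\|y\|_\infty$. Let $M_t:=\sum_{\ell=0}^{t-1}v_\ell v_{\ell+1}^\top$.
Its $t$ summands are pairwise orthogonal and have Frobenius norm $n$. Summing \eqref{eq:key}, we
obtain, uniformly in $t\le3k-1$,
\begin{equation}\label{eq:telescope}
\big\|J+[A,M_t]-W_t\big\|_\infty=O(n^{-1/4}\ln^2n)=o(1),
\qquad \|M_t\|_F=n\sqrt t .
\end{equation}

\step{Averaging}
The matrices $W_2,W_5,\dots,W_{3k-1}$ are built from disjoint triples of the vectors
$g_1,\dots,g_{3k}$, so they are i.i.d. Set
$$
W:=\frac1k\sum_{s=1}^kW_{3s-1},\qquad M:=\frac1k\sum_{s=1}^kM_{3s-1}.
$$
Let $\gamma_1,\dots,\gamma_4$ be independent standard Gaussians. Each entry of $W-I$ is an average
of $k$ independent copies of a variable $\zeta$, where $\zeta=\gamma_1^2-1-\gamma_3\gamma_4$ on the
diagonal and $\zeta=\gamma_1\gamma_2-\gamma_3\gamma_4$ off it. For $|x|\le1/4$,
$$
\dE\exp\big(x(\gamma_1^2-1)\big)=\frac{\exp(-x)}{\sqrt{1-2x}}\le\exp(2x^2),
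\qquad
\dE\exp(x\gamma_1\gamma_2)=\frac1{\sqrt{1-x^2}}\le\exp(x^2),
$$
so $\dE\exp(x\zeta)\le\exp(3x^2)$ in both cases. The Chernoff bound with $x=\pm1/30$ and a union
bound over the entries give
$$
\dP\Big(\|W-I\|_\infty>\frac15\Big)
\le2n^2\exp\Big(\frac{3k}{900}-\frac{k}{150}\Big)
=2n^2\exp\Big(-\frac k{300}\Big)\le\frac2n .
$$
Together with \eqref{eq:telescope}, this shows that w.h.p.\
$\|J+[A,M]-I\|_\infty\le1/5+o(1)$ and $\|M\|_F\le n\sqrt{3k}$. Hence \eqref{eq:cert} holds.
\end{proof}

\subsection{Discussion on the two certificates}

The proof of \citet{MVVW} can also be read as the construction of a matrix $M$ with $J+[A,M]$
entrywise close to $I$. If $(\lambda_i,u_i)$ are the ordered eigenpairs of $A$, their choice
amounts to
$$
M=-\sum_{|i-j|\ge\epsilon n}\frac{(e^\top u_i)(e^\top u_j)}{\lambda_i-\lambda_j}\,u_iu_j^\top,
\qquad \epsilon\asymp\frac1{\ln^4n}.
$$
They bound the denominators with the rigidity theorem of \citet{EYY}. The entries of $J+[A,M]$ are
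then double sums of dependent quartic terms. After a Gaussian expansion, their off-diagonal parts
fall into six types, which are estimated separately, some with an inequality of \citet{GSS}. With
the telescoping certificate, the norm bound is Pythagoras' theorem, and each entry is an i.i.d.\
average up to a negligible error.

The form of $W_\ell$ comes from a classical identity. The rescaled Chebyshev polynomials of the
second kind, given by $p_{-1}=0$, $p_0=1$ and $xp_\ell=p_{\ell-1}+p_{\ell+1}$, satisfy
$p_\ell^2-p_{\ell-1}p_{\ell+1}=1$. The computation used for the Christoffel--Darboux formula gives
its two-variable form
$$
p_t(x)p_t(y)-p_{t-1}(x)p_{t+1}(y)=1+(x-y)\sum_{\ell=0}^{t-1}p_\ell(x)p_{\ell+1}(y).
$$
Equation \eqref{eq:telescope} is the matrix analogue, with $J$ in place of $1$ and the commutator
with $A$ in place of multiplication by $x-y$.

\section{Proof of Lemma~\ref{lem:lanczos}}\label{sec:lanczos}

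\step{The Lanczos vectors}
Set $v_{-1}:=0$, $v_0:=e$ and $b_0:=1$. Write $V_\ell$ for the span of $v_0,\dots,v_\ell$, with
$V_{-1}:=\{0\}$. For $\ell=0,\dots,m-1$, let $w_{\ell+1}$ be the orthogonal projection of $Av_\ell$
onto $V_\ell^\perp$, and put
$$
a_\ell:=\frac{v_\ell^\top Av_\ell}{n},\qquad
b_{\ell+1}:=\frac{\|w_{\ell+1}\|_2}{\sqrt n},\qquad
v_{\ell+1}:=\frac{w_{\ell+1}}{b_{\ell+1}} .
$$
The induction below shows that $w_{\ell+1}\ne0$ almost surely. The $v_\ell$ are then pairwise
orthogonal, of norm $\sqrt n$. For $0\le j<\ell$ we have $Av_j\in b_{j+1}v_{j+1}+V_j$, so
$v_j^\top Av_\ell=(Av_j)^\top v_\ell$ equals $nb_\ell$ if $j=\ell-1$ and vanishes otherwise. Hence
\begin{equation}\label{eq:three}
Av_\ell=b_\ell v_{\ell-1}+a_\ell v_\ell+w_{\ell+1}
=b_\ell v_{\ell-1}+a_\ell v_\ell+b_{\ell+1}v_{\ell+1}.
\end{equation}

\step{The Gaussian vectors}
Let $\cF_\ell$ be the sigma-field generated by $Av_0,\dots,Av_{\ell-1}$. It determines
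$v_0,\dots,v_\ell$ and $w_1,\dots,w_\ell$. We claim that, given $\cF_\ell$, the matrix of the form
$(x,y)\mapsto x^\top Ay$ in any $\cF_\ell$-measurable orthonormal basis of $V_{\ell-1}^\perp$ is a
GOE matrix of size $n-\ell$, with the original variances $2/n$ and $1/n$.

For $\ell=0$ this is orthogonal invariance. Assume the claim for some $\ell<m$, and take a basis
whose first vector is $v_\ell/\sqrt n$. The first column of the matrix consists of $a_\ell$ followed
by the coordinates of $w_{\ell+1}/\sqrt n$ in $V_\ell^\perp$. Thus, given $\cF_\ell$,
\begin{equation}\label{eq:law}
a_\ell\sim\cN(0,2/n),\qquad w_{\ell+1}\text{ is a standard Gaussian vector in }V_\ell^\perp .
\end{equation}
By \eqref{eq:three}, $\cF_{\ell+1}$ is generated by $\cF_\ell$ and this column. The remaining block,
which corresponds to $V_\ell^\perp$, is conditionally independent of the column, so it is still GOE
given $\cF_{\ell+1}$. Orthogonal invariance allows any $\cF_{\ell+1}$-measurable change of
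orthonormal basis, and the claim follows for $\ell+1$.

We now fill in the directions that $w_\ell$ misses. Take i.i.d.\ standard Gaussians $\xi_{\ell,j}$,
$0\le j<\ell\le m$, independent of everything else, and set
\begin{equation}\label{eq:g}
g_\ell:=w_\ell+\frac1{\sqrt n}\sum_{j=0}^{\ell-1}\xi_{\ell,j}v_j,\qquad 1\le\ell\le m .
\end{equation}
Condition on $\cF_{\ell-1}$ and on all $\xi_{r,j}$ with $r<\ell$. This fixes $g_1,\dots,g_{\ell-1}$.
By \eqref{eq:law}, the two terms in \eqref{eq:g} are then independent standard Gaussian vectors in
$V_{\ell-1}^\perp$ and $V_{\ell-1}$. So $g_1,\dots,g_m$ are i.i.d.\ with law $\cN(0,I)$.

\step{The errors}
By \eqref{eq:law}, $\dE a_\ell^2=2/n$, and for $\ell\ge1$ the variable $nb_\ell^2$ is chi-squared
with $n-\ell$ degrees of freedom. The latter gives
$$
\dE(b_\ell-1)^2\le\dE(b_\ell^2-1)^2=\frac{2(n-\ell)+\ell^2}{n^2}\le\frac3n .
$$
Apply Markov's inequality to these $O(\ln n)$ second moments, and the Gaussian tail bound to the
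$O(n\ln n)$ variables $\xi_{\ell,j}$ and entries of the $g_\ell$. W.h.p., for all indices,
$$
|a_\ell|,\ |b_\ell-1|\le n^{-1/3}
\qquad\text{and}\qquad
|\xi_{\ell,j}|,\ \|g_\ell\|_\infty\le\ln n .
$$
We work on this event. Let $1\le\ell\le m$, and suppose that $\|v_j\|_\infty\le2\ln n$ for all
$j<\ell$, which is true when $\ell=1$. Substituting $w_\ell=b_\ell v_\ell$ in \eqref{eq:g} gives
$$
\|v_\ell-g_\ell\|_\infty
\le\frac{|1-b_\ell|\,\|g_\ell\|_\infty+2mn^{-1/2}\ln^2n}{b_\ell}
\le3n^{-1/3}\ln n .
$$
In particular $\|v_\ell\|_\infty\le2\ln n$, so by induction both bounds hold for all $\ell\le m$.
(For $\ell=-1,0$ we have $v_\ell=g_\ell$.) Finally, for $0\le\ell<m$, \eqref{eq:three} gives
$\|Av_\ell-v_{\ell-1}-v_{\ell+1}\|_\infty\le6n^{-1/3}\ln n$, and therefore
$$
\|Av_\ell-g_{\ell-1}-g_{\ell+1}\|_\infty\le12n^{-1/3}\ln n .
$$
Since $12n^{-1/3}\ln n\le n^{-1/4}$ for large $n$, the lemma is proved. \qed

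\section{Conclusion}

The recovery theorem of \citet{MVVW} for the Birkhoff and hypercube relaxations follows from a
three-term recurrence, a telescoping sum and a scalar Chernoff bound, and it extends to
$\sigma=o(n^{-1/2}/\sqrt{\ln n})$. By the negative result of \citet{VWM} for $\cB_n$, the exponent
$1/2$ in this condition cannot be improved. The remaining factor $\sqrt{\ln n}$ comes from the union
bound over the entries of $W$, and we do not know whether it is necessary. We have not treated the
simplex relaxation, for which \citet{MVVW} prove a separate bound on the trace.

\end{document}
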